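# A second moment proof of consistency for percolation estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent bond percolation on $\mathbf Z^d$, $d\ge 2$, Meester and Steif showed that the proportion of vertices of $[-n,n]^d$ which are connected to the boundary of $[-2n,2n]^d$ converges almost surely to the percolation probability. We give a short proof which treats all parameter values at once, and which uses neither an ergodic theorem nor any theorem about percolation. We also briefly revisit two of their other estimators.

## 1 Introduction

Fix $d\ge 2$ and $p\in[0,1]$, and let the nearest neighbor edges of $\mathbf Z^d$ be **open** independently, each with probability $p$. We use $P_p$, $E_p$, $\mathrm{Var}_p$ and $\mathrm{Cov}_p$ with their obvious meanings. The **cluster** $C(v)$ is the set of vertices which can be reached from $v$ along open edges, and $C=C(0)$. The **percolation probability** is $\theta(p)=P_p(|C|=\infty)$, and the critical value is $p_c=\inf\{p:\theta(p)>0\}$. See [5] for background.

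All distances are taken in the maximum norm $\|\cdot\|$. Put $B(n)=\{v:\|v\|\le n\}$ and $\partial B(n)=\{v:\|v\|=n\}$, and write $v\to A$ if $C(v)$ meets the set $A$. For $n\geq 1$, let $C_n$ count the vertices $v\in B(n)$ with $v\to\partial B(2n)$, and set
$$\hat\theta_{2n}=\hat\theta_{2n+1}=\frac{C_n}{(2n+1)^d}.$$
Our aim is to give a simple proof of the following result of Meester and Steif ([8], Theorem 2.2).

**Theorem 1.1:** *Whatever the value of $p\in[0,1]$, the sequence $\hat\theta_n$ converges $P_p$ a.s. to $\theta(p)$.*

The proof in [8] has three cases. Below $p_c$ it uses the exponential decay of the radius distribution. Above $p_c$ it uses the corresponding decay for finite clusters, which rests on the theorem of Grimmett and Marstrand [6], together with the multiparameter pointwise ergodic theorem [9]. At $p_c$ it uses the supercritical case, a coupling, the right-continuity of $\theta$, and the ergodic theorem again.

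There is a natural shortcut, presumably known to experts, whose ingredients are already in [8]. For $n\ge k$, the estimator $\hat\theta_{2n}$ lies between the proportion of $v\in B(n)$ with $|C(v)|=\infty$ and the proportion with $v\to v+\partial B(k)$. One can apply the ergodic theorem to both and let $k\to\infty$. However, the difficult half of the problem is the lower bound, which involves an event that is not local, and the shortcut leaves this half entirely to the ergodic theorem. The usual proof of that theorem requires a covering lemma, a maximal inequality and an approximation argument.

The proof in Section 2 needs none of these tools, and $p_c$ does not appear in it. Its point is that a cluster of radius at least $3n$ which meets $B(n)$ is counted whether or not it is infinite. Consequently only radii below $3n$ enter our bound for the variance. This cutoff makes the variances summable along geometric sequences, however heavy the tail of the radius distribution may be. Monotonicity takes care of the remaining values of $n$.

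The device of summing variances along geometric sequences and interpolating by monotonicity is classical. We take it from Etemadi's proof of the strong law of large numbers [3], in which truncated moments are summed in the same way. It also underlies the Kesten–Hammersley lemma [7]. Bounding a covariance by means of events in separate boxes is standard too, and the fluctuations of counts like $C_n$ were studied, for $d=2$ and $p\ne p_c$, by Cox and Grimmett [2]. What we add is the variance bound (4) below, valid for every $p$, and the observation that it suffices. Sections 3 and 4 are short supplements on two other estimators from [8], and are not needed for Theorem 1.1.

We end this section with some notation and two observations. The **radius** of $C(v)$ is $R_v=\sup\{\|w-v\|:w\in C(v)\}$. We write $R=R_0$ and $\pi_k=P_p(R\ge k)$, so that $\pi_k\downarrow\theta(p)$.

Let $\mathcal E_k(v)$ be the set of edges having an endpoint at distance less than $k$ from $v$. Stopping a path when it first reaches distance $k$ shows that $\{R_v\ge k\}$ depends only on the edges in $\mathcal E_k(v)$. If $\|u-v\|\ge 2k$, then $\mathcal E_k(u)$ and $\mathcal E_k(v)$ are disjoint, and therefore
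$$P_p(R_u\ge k,\ R_v\ge k)=\pi_k^2. \tag{1}$$

Secondly, for any square integrable random variables $X_j$,
$$\sum_j \mathrm{Var}\,X_j<\infty\quad\text{implies}\quad X_j-EX_j\to0\ \text{ a.s.} \tag{2}$$
Indeed, the series $\sum_j(X_j-EX_j)^2$ then has finite mean, so it converges a.s.

## 2 Estimating the percolation probability

**Proof of Theorem 1.1:** STEP 1, *mean and variance.* Fix $n$, and for $v\in B(n)$ let $A_v=\{v\to\partial B(2n)\}$. By the triangle inequality,
$$\{R_v\ge 3n\}\subseteq A_v\subseteq\{R_v\ge n\}. \tag{3}$$
Hence $\pi_{3n}\le E_p\hat\theta_{2n}\le\pi_n$, and so $E_p\hat\theta_{2n}\to\theta(p)$.

Given $u,v\in B(n)$, put $k=\lfloor\|u-v\|/2\rfloor$. Since $k\le n$, (3) shows that $A_u\cap A_v\subseteq\{R_u\ge k,\ R_v\ge k\}$. It also shows that $A_u$ and $A_v$ each have probability at least $\pi_{3n}$. So by (1),
$$\mathrm{Cov}_p(I_{A_u},I_{A_v})\le\pi_k^2-\pi_{3n}^2\le2(\pi_k-\pi_{3n})=2P_p(k\le R<3n).$$
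The inequality $k\le R$ says that $\|u-v\|\le2R+1$. For given $u$ and $R$, this holds for at most $(4R+3)^d$ vertices $v$. Summing over $u,v\in B(n)$ and dividing by $(2n+1)^{2d}$, we obtain
$$\mathrm{Var}_p\,\hat\theta_{2n}\le2E_p\left[\left(\frac{4R+3}{2n+1}\right)^d;\ R<3n\right]. \tag{4}$$

STEP 2, *geometric sequences.* Fix $\lambda>1$ and let $n_j=\lfloor\lambda^j\rfloor$ for $j\ge0$. Then $2n_j+1\ge\lambda^j$, and $R<3n_j$ implies $4R+3\le12\lambda^j$. Therefore (4) gives
$$\sum_j\mathrm{Var}_p\,\hat\theta_{2n_j}\le2E_p\left[\sum_{j:\ 4R+3\le12\lambda^j}\left(\frac{4R+3}{\lambda^j}\right)^d\right]\le\frac{2\cdot12^d}{1-\lambda^{-d}}.$$
The last inequality holds because the inner sum is empty if $R=\infty$, and is otherwise a geometric series with ratio $\lambda^{-d}$ and first term at most $12^d$. By (2) and Step 1, $\hat\theta_{2n_j}\to\theta(p)$ $P_p$ a.s.

STEP 3, *all $n$.* Let $M_n=|B(n)|-C_n$ be the number of vertices of $B(n)$ which are not connected to $\partial B(2n)$. Such a vertex is not connected to $\partial B(2n+2)$ either, so $M_n$ is non-decreasing in $n$. Thus for $n_j\le n<n_{j+1}$,
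$$\frac{M_{n_j}}{|B(n_{j+1})|}\le1-\hat\theta_{2n}\le\frac{M_{n_{j+1}}}{|B(n_j)|}.$$
Since $|B(n_{j+1})|/|B(n_j)|\to\lambda^d$, Step 2 shows that the two bounds converge $P_p$ a.s. to $\lambda^{-d}(1-\theta(p))$ and $\lambda^d(1-\theta(p))$ respectively. Letting $\lambda\downarrow1$ along a sequence finishes the proof. $\square$

## 3 Estimating the expected cluster size

We turn to $\chi(p)=E_p|C|\in[1,\infty]$. Choose integers $m_n\ge n$, keep only the edges with both endpoints in $B(m_n)$, and let $\chi_n^*$ be the average over $v\in B(n)$ of the size of the resulting cluster of $v$.

Theorem 4.1 of [8] establishes consistency for $m_n=n+n^n$. At $p=p_c$ it assumes that either $\theta(p_c)>0$ or $\pi_n$ decays at least like a negative power of $n$. A proof of such a power bound is given in a recent preprint of Feng [4]. It turns out that neither this bound nor such a large outer box is needed. The only result we quote is the tree-graph inequality of Aizenman and Newman [1], in the form
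$$E_p|C|^3\le3\chi(p)^5. \tag{5}$$

**Theorem 3.1:** *For every $p\in[0,1]$ and every choice of integers $m_n\ge n$, the sequence $\chi_n^*$ converges $P_p$ a.s. to $\chi(p)$.*

**Proof:** Fix $k\ge1$, and let $Y_v$ be the number of vertices which can be reached from $v$ along open edges of $\mathcal E_k(v)$. For $n\ge k$,
$$\chi_n^*\ge S_n:=\frac1{|B(n)|}\sum_{v\in B(n-k)}Y_v.$$
We have $Y_v\le|B(k)|$, and $Y_u$ and $Y_v$ are independent when $\|u-v\|\ge2k$. Hence $\mathrm{Var}_pS_n=O(n^{-d})$, which is summable because $d\ge2$. By (2), $S_n\to E_pY_0$ $P_p$ a.s. As $k\to\infty$, $Y_0$ increases to $|C|$, so $\liminf_n\chi_n^*\ge\chi(p)$ $P_p$ a.s. This settles the case $\chi(p)=\infty$.

Suppose now that $\chi(p)<\infty$. Clearly
$$\chi_n^*\le T_n:=\frac1{|B(n)|}\sum_{v\in B(n)}|C(v)|,$$
and $E_pT_n=\chi(p)$. For a finite set $A$, the event $\{C(u)=A\}$ depends only on the edges which meet $A$. On this event, the cluster of a vertex $v\notin A$ uses none of these edges, so its conditional expected size is at most $\chi(p)$. It follows that
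$$E_p\big[|C(u)|\,|C(v)|\big]\le\chi(p)^2+E_p\big[|C(u)|^2;\ v\in C(u)\big].$$
Summing over $u,v\in B(n)$ gives $\mathrm{Var}_pT_n\le E_p|C|^3/|B(n)|$, which is summable by (5). By (2), $T_n\to\chi(p)$ $P_p$ a.s., and this is the required upper bound. $\square$

## 4 Estimating limits

Finally, we note that the variance computation behind Theorem 5.1 of [8] becomes shorter, and yields more, if logarithms are taken only at the end. Let $G_n$ be an event which depends only on the edges in $\mathcal E_n(0)$, and put $q_n=P_p(G_n)$. Translate $G_n$ to each of $k(n)$ vertices at mutual distances at least $2n$, and let $D_n$ be the proportion of these translates which occur.

**Theorem 4.1:** *Suppose that for some $n_0$ we have $q_n>0$ for all $n\ge n_0$, and $\sum_{n\ge n_0}1/(k(n)q_n)<\infty$. Then $\log D_n-\log q_n\to0$ $P_p$ a.s.*

**Proof:** The translates are independent, so for $n\ge n_0$ the ratio $D_n/q_n$ has mean $1$ and variance at most $1/(k(n)q_n)$. By (2), $D_n/q_n\to1$ $P_p$ a.s. $\square$

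The hypotheses of Theorem 5.1 of [8] imply that $1/(k(n)q_n)\le2^{-n}$ for large $n$, and its conclusion is that $n^{-\alpha}(\log D_n-\log q_n)\to0$ $P_p$ a.s. for a given $\alpha>0$. It is therefore contained in Theorem 4.1.
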